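# Limits of Modular Alignment: When Proportional Sampling Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task systems can search for the parts of their networks that should share parameters, which raises a basic question: How fast can such a search be? Modular universal reparameterization (MUiR) aligns $L$ locations with shared modules by proposing modules in proportion to their usage. In an idealized model, it converges in $O(\log L)$ generations. This paper determines how far that bound can be improved in the worst case. In the model studied, each location compares its module with one proposal per generation. The locations form $G$ hidden groups of size at least $L/(2G)$, each with a fixed optimal module that one of its members holds initially.

Suppose that $2\le G\le L^{1/7}$ and that the order of the suboptimal modules may drift adversarially. Then every rule that draws a generation's proposals independently from one distribution needs $\Omega(G\log L)$ generations, however it uses the history. Proportional sampling matches this bound. The barrier depends on multiple groups, independent proposals, and drift. With a single group, the optimal time is $\log_\varphi\ln L\pm O(1)$, where $\varphi$ is the golden ratio. For fixed $G$, it is $\Theta(\log\log L)$ if proposals may be coordinated, and $\log^*L\pm O(1)$ if scores do not drift.

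## 1 Introduction

When several architectures are trained together, it is often unclear which of their parameters should be shared. Meyerson and Miikkulainen [1] turn this choice into a search problem. Their method, MUiR, cuts the architectures into $L$ equally sized blocks, or *locations*, and gives each location its own module. In every generation, a location tries out another module and keeps whichever of the two it prefers.

The search scales because of how the trial modules are chosen. Each is sampled in proportion to the number of locations already using it, so a widely useful module spreads at an exponential rate. When all locations have the same optimal module, convergence takes $O(\log L)$ generations [1, Theorem 3.2].

Proportional sampling is a very simple prior. It ignores which comparisons a module has won, where it won them, and against what. It is therefore natural to ask: Would a better prior converge faster? Two features of MUiR turn out to matter. Different locations can need different modules, as in the three-group benchmark of [1]. Also, modules are trained during the search, so their relative quality changes.

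This paper shows that, when both features are present and the changes are worst-case, no prior improves on proportional sampling by more than a constant factor. The proof constructs an environment in which the optimal modules are statistically identical to a slowly shrinking set of decoys. Three further pairs of matching bounds show what can be gained when there is only one group, when proposals are coordinated, or when scores are fixed.

## 2 Problem Statement and Related Work

The question addressed here is the following: *If each location can test one module per generation, how many generations does the best proposal rule need to find the optimal alignment?* An answer has to meet two requirements: (1) it must cover randomized rules that use the entire history, and (2) it must allow the locations to rank modules differently from one another.

Runtime analyses of evolutionary algorithms give precise bounds on linear functions, over bits [12] and over larger alphabets [5]. The analysis in [1] belongs to this line. With one common optimum, its proportional sampling is also the pull protocol of rumor spreading [8]. These analyses concern particular algorithms, or agents that recognize the rumor once they have it, so they do not settle requirement (1).

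Parallel selection does consider all algorithms. With $n$ comparisons per round, the maximum of $n$ items takes $\Theta(\log\log n)$ rounds deterministically [11] and a constant expected number with randomization [10]. These results assume one fixed order, so they do not meet requirement (2). Work on noisy queries and bandits with few rounds [2, 3, 6] assumes a fixed distribution of outcomes. In that setting, $\log^*n$ rounds suffice, and are needed, for some problems with a linear query budget [2, 6].

The closest model is the collaborative search of Awerbuch et al. [4]. There, $n$ players probe objects in parallel, and only a fraction $\alpha$ of them report honestly. They obtain individual cost $O(\alpha^{-1}\log n/\log\log n)$ and a lower bound of $\Omega(1/\alpha)$. A probe in their model reveals the true value of an object, whereas a location here learns only how two modules currently compare.

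Several tools below come from this literature. Comparing candidates within small pools follows Valiant [11], and eliminating them with sampled pivots follows Reischuk [10]. Tower-shaped elimination schedules, and lower bounds that track them round by round, appear in [2, 6]. The rule for fixed scores also uses stable committees [7] and a sample compression argument [9]. To the author's knowledge, the construction of Section 3.2 and the bounds of Table 1 are new.

## 3 Limits of Sampling-Based Alignment

This section defines the model, and then gives matching bounds for rules that sample their proposals.

### 3.1 Alignment by local comparisons

Locations and modules are both indexed by $[L]=\{1,\dots,L\}$. The initial alignment is $\psi_0(\ell)=\ell$, which is the pessimistic initialization of [1]. An unknown optimal alignment $\psi^\star$ is fixed before the run. It takes $G$ distinct values $k_1,\dots,k_G$, called the *optimal modules*, and the *groups* $S_g=\{\ell:\psi^\star(\ell)=k_g\}$ satisfy

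$$|S_g|\ge \frac{L}{2G}\qquad\text{and}\qquad k_g\in S_g. \tag{1}$$

The second condition says that each optimal module starts at a location where it is optimal. The case analyzed in [1] has $G=1$.

Generation $t$ has three steps:

1. A *rule*, which knows $L$ and $G$, proposes one module of $[L]$, the *challenger*, at each location.
2. The environment assigns distinct scores $h_{t,\ell}(1),\dots,h_{t,\ell}(L)$ at each location $\ell$. The highest goes to $\psi^\star(\ell)$.
3. Each location compares the challenger with its *incumbent* $\psi_{t-1}(\ell)$ and keeps the one with the higher score as $\psi_t(\ell)$. The rule observes these two scores.

Scores are *frozen* if they are fixed before the run and do not depend on $t$. They are *drifting* if the environment may choose them after seeing the past and the current proposals. Drift is a worst-case abstraction of interleaved training, since a module's shared weights are updated after the proposals are made. In either case, a location that obtains its optimal module keeps it forever.

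A *sampling rule* chooses a distribution $p_t$, using the history and its own randomness, and draws all $L$ challengers independently from $p_t$. Proportional sampling is the choice $p_t(k)=|\psi_{t-1}^{-1}(k)|/L$. A general rule may choose the challengers in any way.

The *alignment time* of a class of rules is the least $t$ for which some rule in the class achieves $\Pr(\psi_t=\psi^\star)\ge1/2$ on every instance. All lower bounds below allow the rule to observe scores. All upper bounds use only the winners.

**Table 1: *Worst-case alignment time.*** The number of groups $G$ is fixed, and constants may depend on it. Here $\varphi=(1+\sqrt5)/2$, and $\log^*$ is the iterated logarithm.

| Scores | Groups | Sampling rules | All rules |
|---|---|---|---|
| Drifting | $G\ge2$ | $\Theta(\log L)$ | $\Theta(\log\log L)$ |
| Drifting | $G=1$ | $\log_\varphi\ln L\pm O(1)$ | $\log_\varphi\ln L\pm O(1)$ |
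| Frozen | $G\ge1$ | $\log^*L\pm O(1)$ | $\log^*L\pm O(1)$ |

### 3.2 Hiding optimal modules among decoys

Consider an environment that treats all modules as decoys and retires a random $1/G$ fraction of the remaining ones in each generation. Roughly, an incumbent keeps its location unless it has been retired. An optimal module must win whenever it is offered to its own group, which happens in about $1/G$ of its trials. The environment accounts for each such win by retiring the incumbent.

Group membership is random and is consulted only once per location, so these retirements look like all the others. Thus the rule cannot tell the optimal modules from the surviving decoys. The disguise fails if optimal modules meet the same incumbent twice in one generation, but independent sampling rarely causes that while many decoys remain. This idea leads to the main result (proof in S.1):

**Theorem 3.1.** *Let $L$ be sufficiently large and $2\le G\le L^{1/7}$. There is a distribution over drifting instances with $G$ groups on which every sampling rule behaves as follows. With probability at least $3/4$, at most $G+L^{1/3}$ locations hold their optimal module after*

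$$\tau=\Big\lfloor (G-1)\ln\frac{L^{1/3}}{100\,G^2}\Big\rfloor$$

*generations.*

The guarantee of [1] extends to the same setting (proof in S.2):

**Proposition 3.2.** *On every drifting instance with $G$ groups, proportional sampling satisfies $\Pr(\psi_t\ne\psi^\star)\le L^2e^{-t/(6G)}$.*

Hence the alignment time of sampling rules under drift is $\Theta(G\log L)$, uniformly for $2\le G\le L^{1/7}$. Proportional sampling is optimal among them up to an absolute constant.

Theorem 3.1 also applies to the linear scores of [1], which distinguish only between optimal and suboptimal modules. For that reading, the rule observes only winners, and ties between suboptimal modules are broken adversarially.

## 4 Alignment in Sublogarithmic Time

This section removes the conditions of Theorem 3.1 one at a time. Each improvement requires a new rule. Under proportional sampling, the expected usage of a module at most doubles per generation, so at least $\log_2(L/(4G))$ generations are needed on every instance.

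### 4.1 Sharing a single optimum

When $G=1$, one lost comparison proves that a module is not optimal. It is then natural to sample uniformly from the undefeated modules.

Suppose $m_t$ of them remain after generation $t$. Each holds about $L/m_{t-1}$ locations, so it meets about that many rivals in the next generation. This suggests the recursion $m_{t+1}\approx m_tm_{t-1}/L$, under which $\log(L/m_t)$ grows like the Fibonacci numbers. No rule can do better (proof in S.3 and S.4):

**Theorem 4.1.** *For $G=1$ and drifting scores, the alignment time is $\log_\varphi\ln L\pm O(1)$, both for sampling rules and for all rules.*

### 4.2 Coordinating proposals

With several groups, a loss proves nothing, because it may have occurred in the wrong group. However, a general rule can offer the same short list of modules to many random locations. An optimal module will keep its group's share of those locations, and not every module on the list can do so. Repeating this test breaks the logarithmic barrier (proof in S.3 and S.5):

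**Theorem 4.2.** *For drifting scores, fixed $G\ge2$, and sufficiently large $L$, the alignment time of general rules is at least $\log_\varphi\ln L-O_G(1)$ and at most $O(G^2\log\log L)$.*

### 4.3 Freezing the scores

With frozen scores, a rule can learn a small committee of strong modules and offer it everywhere. After that, most other modules are rarely accepted, and they can be screened out at a rapidly growing rate. The resulting time is nearly constant, but it is unbounded (proof in S.6 and S.7):

**Theorem 4.3.** *For frozen scores, fixed $G\ge1$, and sufficiently large $L$, the alignment time is at least $\log^*L-O(1)$ and at most $\log^*L+O(G^2)$, both for sampling rules and for all rules.*

## 5 Discussion and Future Work

The results separate two ways of improving MUiR. Refining the prior over modules gains at most a constant factor in the setting of Theorem 3.1. Deliberately repeating the same comparisons across locations gains an exponential improvement in $L$.

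These are asymptotic, worst-case statements. It is not shown that gradient descent produces the drift used in the lower bounds. Theorem 3.1 is vacuous at the scale $L\approx10^4$ of the experiments in [1], and the faster rules have large constants. Those rules may also propose modules that are not currently in use, which the MUiR implementation deletes.

The dependence on $G$ in Theorems 4.2 and 4.3 remains open. It would also be useful to know whether the logarithmic barrier persists when drift cannot depend on the proposals.

## 6 Conclusion

This paper determined, for any fixed number of balanced groups, how the worst-case time for modular alignment grows with the number of locations. With several groups and adversarial drift, proportional sampling is optimal among sampling rules up to a constant factor. A single group, coordinated proposals, or frozen scores each permit much faster alignment, and in each case the bound is matched in its dependence on $L$.

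## S Supplemental Material

For a binomial variable $X$ with mean $\mu$, the proofs use the Chernoff bounds

$$\Pr(X\le\mu/2)\le e^{-\mu/8},\qquad \Pr(X\ge2\mu)\le e^{-\mu/3},\qquad \Pr(X\ge x)\le(e\mu/x)^x .$$

Each lower bound uses a random instance, and averaging then gives a single hard instance for each rule. Rules are extended arbitrarily, within their class, to histories that no instance produces.

A drifting environment is specified by naming the winner of each comparison. This is *legal* as long as $\psi^\star(\ell)$ never loses at $\ell$. To realize it, give the winner score $1$ and the loser score $0$. Give $\psi^\star(\ell)$ score $2$ if it is not involved, and give the other modules distinct negative scores. The observed scores then reveal only the winners.

### S.1 Proof of Theorem 3.1

*Under drift, every sampling rule needs more than $\tau$ generations.*

Let $q=1-1/G$, $\Delta=L^{1/3}$, and $\varepsilon=L^{-2/3}/10$. All $o(1)$ terms are uniform in $G\le L^{1/7}$. The proof first analyzes an ideal process that has no groups. It then shows that a legal instance can imitate this process.

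**The ideal process.** Draw $\kappa=(k_1,\dots,k_G)$ uniformly from the tuples of distinct modules, and let $A_0=[L]$. In generation $t$, form $A_t\subseteq A_{t-1}$ by keeping $k_1,\dots,k_G$, and keeping every other member independently with probability $q$. Call a module *light* in generation $t$ if it holds at most $\Delta$ locations in $\psi_{t-1}$. Comparisons are decided as follows:

$$\text{the incumbent wins if and only if it is light and belongs to }A_t. \tag{2}$$

Let $P_t=\sum_g p_t(k_g)$. Given $\kappa$, the probability of a nested sequence $A_1,\dots,A_{t-1}$ is

$$\prod_{s=1}^{t-1}q^{|A_s|-G}(1-q)^{|A_{s-1}|-|A_s|}$$

if $A_{t-1}$ contains every $k_g$, and zero otherwise. By (2), $p_t$ is a function of these sets and of the rule's independent randomness. So, given the sets and $p_t$, the tuple $\kappa$ is uniform among tuples of distinct members of $A_{t-1}$. It follows that $\mathbb E P_t=G\,\mathbb E[1/|A_{t-1}|]$.

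Now $|A_{t-1}|=G+\mathrm{Bin}(L-G,q^{t-1})$, and $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$. Also $q^{-\tau}\le e^{\tau/(G-1)}\le L^{1/3}/(100G^2)$. Therefore

$$\mathbb E\sum_{t\le\tau}P_t\le\frac{G}{L-G+1}\sum_{t\le\tau}q^{-(t-1)}\le\frac{G(G-1)q^{-\tau}}{L-G+1}\le\frac{L^{1/3}}{100(L-G+1)} .$$

By Markov's inequality, the event $E=\{\sum_{t\le\tau}P_t\le\varepsilon\}$ fails with probability at most $1/10+o(1)$.

**Accidents are rare.** Call a proposal of one of $k_1,\dots,k_G$ a *hit*. A location is *touched* if it is one of $k_1,\dots,k_G$ or has received a hit in an earlier generation. Generation $t$ has an *accident* if, once its proposals are made, any of the following holds:

- (a) The total number of hits so far exceeds $\Delta-1$.
- (b) Two locations with the same light incumbent both receive hits in this generation.
- (c) A touched location receives a hit.

Given $\kappa$, the past, and $p_t$, each location receives a hit independently with probability $P_t$. Let $\tilde P_t=P_t$ if $P_1+\dots+P_t\le\varepsilon$, and let $\tilde P_t=0$ otherwise. This variable is determined by the same conditioning. It equals $P_t$ on $E$ for $t\le\tau$, and it always satisfies $\sum_t\tilde P_t\le\varepsilon$.

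For each type, consider the probability that $E$ holds and the first accident is of that type and occurs by generation $\tau$.

- For (a), Markov's inequality gives the bound $L\varepsilon/(\Delta-1)=1/10+o(1)$.
- For (b), at most $L\Delta/2$ pairs of locations share a light incumbent. The bound is $(L\Delta/2)\,\mathbb E\sum_t\tilde P_t^2\le L\Delta\varepsilon^2/2=1/200$.
- For (c), at most $G+\Delta$ locations are touched up to the first accident. The bound is $(G+\Delta)\varepsilon=o(1)$.

Thus an accident occurs by generation $\tau$ with probability at most $0.205+o(1)$.

**The instance.** Draw $\kappa$ as before. Give location $k_g$ the label $\gamma(k_g)=g$, and give every other location an independent uniform label $\gamma(\ell)\in[G]$. Set $\psi^\star(\ell)=k_{\gamma(\ell)}$.

In every generation before the first accident, the environment forms $A_t$ and applies (2) as above, with one change. Suppose a location $\ell$ with a light incumbent $a\in A_{t-1}$ receives the hit $k_g$. Then no coin is tossed for $a$. Instead,

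$$a\notin A_t\iff\gamma(\ell)=g. \tag{3}$$

From the first accident on, the environment uses any legal scores.

Rule (3) is well defined. Since (b) has not occurred, each $a$ has at most one such location. Since (c) has not occurred, $\ell$ is untouched. Optimal modules are held only at touched locations, so $a$ is not an optimal module.

The outcomes are also legal. An optimal incumbent belongs to $A_t$, and it is light because (a) has not occurred, so it wins. Suppose instead that $k_g$ is the challenger at $\ell\in S_g$. Then the incumbent is not light, or is outside $A_{t-1}$, or is removed by (3). In each case $k_g$ wins.

Finally, the labels used by (3) in generation $t$ belong to distinct untouched locations, so none of them has been used before. Given $\kappa$, the earlier sets, and all proposals and observations so far, they are independent and uniform. Hence (3) removes each affected module independently with probability $1/G$, exactly as the coins would.

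The real and ideal processes therefore have the same law up to and including the proposals that cause the first accident. Without an accident, at most $G+\Delta$ locations hold any optimal module after generation $\tau$.

Each group has size $1+\mathrm{Bin}(L-G,1/G)$. So (1) fails with probability at most $Ge^{-(L/G-1)/8}=o(1)$. After conditioning the instance on (1), the probability of an accident is still at most $0.205+o(1)<1/4$. ∎

### S.2 Proof of Proposition 3.2

*Proportional sampling satisfies $\Pr(\psi_t\ne\psi^\star)\le L^2e^{-t/(6G)}$.*

Fix a group of size $n$, and let $X\ge1$ be the number of its members that hold its optimal module. In one generation, the increase of $X$ stochastically dominates $Y\sim\mathrm{Bin}(n-X,X/L)$. The mean $\mu$ of $Y$ is at most $X$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{Y}{X+Y}\ge\frac{\mu^2}{\mathbb E[Y(X+Y)]}\ge\frac{\mu}{X+1+\mu}\ge\frac{\mu}{3X}=\frac{n-X}{3L}.$$

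So the potential $\Phi=n/X-1$ decreases in expectation by at least

$$\frac nX\cdot\frac{n-X}{3L}=\frac{n}{3L}\,\Phi\ge\frac{\Phi}{6G}.$$

The sum of the $G$ potentials starts below $L$, and it is at least $1/L$ whenever $\psi_t\ne\psi^\star$. Markov's inequality completes the proof. ∎

### S.3 Proof of the lower bounds in Theorems 4.1 and 4.2

*Under drift, for fixed $G\ge1$, every rule needs $\log_\varphi\ln L-O_G(1)$ generations.*

Let $B=9+\log_2G$, and let $\tau$ be the largest integer with $B\varphi^{\tau+1}\le\frac12\log_2L$. Then $\tau=\log_\varphi\ln L-O_G(1)$. Define

$$m_{-1}=m_0=L,\qquad x_t=\frac{m_{t-1}m_{t-2}}{2^{t+5}GL},\qquad m_t=\lfloor x_t\rfloor .$$

These sizes stay large up to time $\tau$. To see this, let $v_t=\log_2(L/m_t)+t+B$, and note that

$$\log_2(L/x_t)+t+B+1=v_{t-1}+v_{t-2}.$$

The bound $v_t\le B\varphi^{t+1}$ holds for $t=-1,0$. If it holds before some $t\le\tau$, the identity gives $x_t\ge2\sqrt L$. Then $m_t\ge x_t/2$, so $v_t\le v_{t-1}+v_{t-2}\le B\varphi^{t+1}$. In particular, $m_\tau\ge\sqrt L\ge G$ for large $L$.

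Let $A_0=[L]$, and let $A_t$ be a uniform $m_t$-subset of $A_{t-1}$. Draw the optimal modules as a uniform tuple of distinct members of $A_\tau$, and choose any groups that satisfy (1).

In the ideal process, the incumbent wins in generation $t$ if and only if it belongs to $A_t$. An *accident* occurs if an optimal module challenges a different module that belongs to $A_t$. Before the first accident these outcomes are legal. The real environment follows them until then, and uses any legal scores afterwards.

In the ideal process, the incumbents and challengers of generation $t$ depend only on $A_0,\dots,A_{t-1}$ and the rule's randomness. Given these, $A_t$ is a uniform $m_t$-subset of $A_{t-1}$. Let $N_t$ count the locations with $\psi_t(\ell)\in A_t$. Each such location had its incumbent or its challenger in $A_t$, so

$$\mathbb EN_t\le2Lm_t/m_{t-1}.$$

This bound also holds for $t=0$.

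Only the $N_{t-1}$ locations with incumbent in $A_{t-1}$ can cause an accident in generation $t$. Each does so with conditional probability at most $(m_t/m_{t-1})^2\cdot G/m_t$. Thus

$$\Pr(\text{accident in generation }t)\le\frac{2GLm_t}{m_{t-1}m_{t-2}}\le2^{-t-4},$$

and these probabilities sum to at most $1/16$.

If there is no accident and $\psi_\tau=\psi^\star$, then $N_\tau=L$. This has probability at most $2m_\tau/m_{\tau-1}\le1/16$. So the rule succeeds by generation $\tau$ with probability at most $1/8$. ∎

### S.4 Proof of the upper bound in Theorem 4.1

*Under drift, for $G=1$, a sampling rule needs only $\log_\varphi\ln L+O(1)$ generations.*

The rule begins with a warm-up, which is also used in S.5.

**Lemma S.1.** *Let $d\ge1$ be an integer with $8Gd\le L$. After $8Gd$ generations of uniform sampling from $[L]$, every optimal module holds at least $d$ locations, except with probability $Ge^{-d/4}$.*

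*Proof.* Each location of $S_g$ is offered $k_g$ independently with probability $1-(1-1/L)^{8Gd}\ge4Gd/L$. The number of such locations is binomial with mean at least $2d$. Apply the Chernoff bound and take a union over the groups. ∎

Let $d_0$ be a large integer constant. Apply the lemma with $d=2d_0$, and let $C_0$ consist of the modules that hold at least $2d_0$ locations. Generations are counted from here.

In generation $t\ge1$, sample uniformly from $C_{t-1}$, and put $d_t=L/(2|C_{t-1}|)$. Let $C_t$ consist of the members of $C_{t-1}$ that lose no comparison in this generation and then hold at least $d_t$ locations. Note that $d_0\le d_1\le d_2\le\cdots$, and that every member of $C_t$ holds at least $d_t$ locations, including for $t=0$.

The optimal module never loses, and in generation $t$ it is proposed a binomial number of times with mean $2d_t$. So it is dropped in that generation with probability at most $e^{-d_t/4}$.

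Now let $m=|C_t|\ge2$ and $u=1+\lceil3m\ln d_t/d_t\rceil$. A fixed $u$-subset of $C_t$ can survive only if none of the locations held by its members is offered another of its members. There are at least $ud_t$ such locations, and this event depends only on the proposals. Hence

$$\Pr(|C_{t+1}|\ge u)\le\Big(\frac{em}{u}\Big)^u\exp\Big(-\frac{ud_t(u-1)}{m}\Big)\le d_t^{\,u}\,d_t^{-3u}\le d_t^{-4}.$$

If neither failure occurs, then either $|C_{t+1}|=1$ or $|C_{t+1}|\le6m\ln d_t/d_t$. In the second case, $v_t=\ln d_t$ satisfies

$$v_{t+2}\ge v_{t+1}+v_t-\ln(6v_t)\ge v_{t+1}+v_t-\sqrt{v_t},$$

because $d_0$ is large.

In particular, $v_{t+2}\ge v_{t+1}+v_t/2$, so $v_t\ge v_0(5/4)^{t-1}$. For large $d_0$, this shows that all failure probabilities, including that of the warm-up, sum to less than $1/2$. It also shows that $\prod_s(1-v_s^{-1/2})\ge1/2$. Since $v_{t+2}\ge(v_{t+1}+v_t)(1-v_t^{-1/2})$, induction gives

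$$v_t\ge v_0\,\varphi^{t-1}\prod_{s\le t-2}(1-v_s^{-1/2})\ge\tfrac12v_0\,\varphi^{t-1}.$$

But $v_t\le\ln L$. So within $\log_\varphi\ln L+O(1)$ generations, only the optimal module remains. The next generation proposes it everywhere. ∎

### S.5 Proof of the upper bound in Theorem 4.2

*Under drift, for fixed $G$, a general rule needs only $O(G^2\log\log L)$ generations.*

Let $r=8G$, and let $d_0$ be a large integer depending only on $G$. Lemma S.1 gives a candidate set $C$ of size at most $L/d_0$ that contains all optimal modules, except with probability $Ge^{-d_0/4}$. While $m=|C|\ge r$, the rule runs the following phase.

Put $d=L/m$ and $s=\lfloor d^{1/r}\rfloor$, so that $s\ge r$. Split $C$ into pools of size $s$, with at most one smaller pool. A *slate* is an $r$-subset of a pool. Each location independently picks a uniform slate and is offered its members in $r$ consecutive generations. Then, from each slate, discard a member that holds the fewest of the locations that picked it.

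Each module lies in at most $s^{r-1}$ slates, so there are at most $ms^{r-1}$ slates. The number $N$ of locations that pick a given slate is therefore binomial with mean $\nu\ge d/s^{r-1}\ge s$.

Suppose $k_g$ lies in this slate. The number $Y$ of those locations that belong to $S_g$ is binomial with mean at least $4\nu/r$, and all of them hold $k_g$ at the end of the phase. The slate can discard $k_g$ only if $Y\le N/r$. This requires $N\ge2\nu$ or $Y\le2\nu/r$. So the phase discards some optimal module with probability at most

$$Gs^{r-1}\big(e^{-s/3}+e^{-s/(2r)}\big)\le1/d,$$

because $d\ge d_0$.

At most $r-1$ modules survive in each pool, since any $r$ of its members form a slate. If $m\le s$, fewer than $r$ candidates remain. Otherwise at most $2rm/s$ remain, and the new value of $d$ is at least

$$\frac{ds}{2r}\ge d^{1+1/(2r)}\ge2d .$$

Since $d\le L$, there are $O(r\log\log L)$ phases. Their failure probabilities sum to at most $2/d_0$. Finally, the remaining candidates are proposed everywhere, one per generation. The total time is $O(G^2\log\log L)+O_G(1)$, and the success probability exceeds $1/2$. ∎

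### S.6 Proof of the lower bound in Theorem 4.3

*With frozen scores, every rule needs $\log^*L-O(1)$ generations.*

Fix groups of size at least $L/(2G)$. Fix legal optimal modules and scores for all groups except $S_1$, and let $n=|S_1|$.

Define distributions $Q_1=\delta_1$ and $Q_{j+1}=\frac12Q_j+\frac12\delta_{j+1}$, where $\delta_j$ is the point mass at $j$. Each location $\ell\in S_1$ independently draws $J_\ell\ge1$ with $\Pr(J_\ell=j)=2^{-j}$. It then draws independent *levels* $x_{\ell i}\sim Q_{J_\ell}$ for all modules $i$. Its scores are $h_\ell(i)=x_{\ell i}+i/(2L)$.

Call this law $\mathbb P_0$. For $k\in S_1$, obtain $\mathbb P_k$ by replacing $x_{\ell k}$ with $J_\ell+1$ at every $\ell\in S_1$. Under $\mathbb P_k$, module $k$ is optimal throughout $S_1$. The instance is drawn from $\mathbb P_k$ for a uniform $k\in S_1$. It suffices to consider deterministic rules, and the scores of the initial modules may be revealed for free.

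Let $N_k(t)$ count the locations of $S_1$ that have held or been offered $k$ by generation $t$. The probability of a history is the product, over locations, of the probabilities of the levels observed there. A location that has not seen $k$ contributes the same factor under $\mathbb P_k$ and $\mathbb P_0$.

Suppose a location has seen a set $I\ni k$ of modules, with levels $(x_i)_{i\in I}$. Its factor under $\mathbb P_k$ is

$$\sum_j2^{-j}\,\mathbf 1[x_k=j+1]\prod_{i\in I\setminus\{k\}}Q_j(x_i)\le2^{|I|+1}\sum_j2^{-(j+1)}\prod_{i\in I}Q_{j+1}(x_i).$$

The last sum is at most its factor under $\mathbb P_0$, and $|I|\le t+1$. So the likelihood ratio of a history through generation $t$ is at most $2^{(t+2)N_k(t)}$.

Set $d_0=1$ and $d_{t+1}=2^{(t+2)(d_t+2)}$. The history through generation $t$ determines $N_k(t+1)$. Moreover, $\sum_kN_k(t+1)\le n(t+2)$, so at most $n(t+2)/d_{t+1}$ modules have $N_k(t+1)>d_{t+1}$. Therefore

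$$\frac1n\sum_{k\in S_1}\mathbb P_k\big(N_k(t)\le d_t,\ N_k(t+1)>d_{t+1}\big)\le2^{(t+2)d_t}\,\frac{t+2}{d_{t+1}}=\frac{t+2}{4^{t+2}}.$$

These bounds sum to $7/36$. Since $N_k(0)=1$, with probability above $3/4$ the optimal module satisfies $N_k(t)\le d_t$ for all $t$.

For $t\ge1$, the bound $d_t\ge t+2$ gives $d_{t+1}\le2^{2d_t^2}$. Hence $y_t=5d_t^2$ satisfies $y_{t+1}\le2^{y_t}$. It follows that $d_t<n$ for $t\le\log^*n-O(1)$, and alignment requires $N_k(t)=n$. Finally, $\log^*n\ge\log^*L-1$ for large $L$. ∎

### S.7 Proof of the upper bound in Theorem 4.3

*With frozen scores, a sampling rule needs only $\log^*L+O(G^2)$ generations.*

The proof uses the following special case of [7, Theorem 1].

**Stable committees.** *Suppose $L$ voters each rank a finite set $R$, and let $b>32$ be an integer. There is a nonempty $W\subseteq R$ with $|W|\le b$ such that every $k\in R\setminus W$ is preferred to all members of $W$ by fewer than $32L/b$ voters.*

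Let $\alpha=1/(2G)$, $b=1024/\alpha$, and $n=\lfloor L^{1/(3b+3)}\rfloor$. Call a module *weak* if it scores at least as high as the incumbent at no more than $\alpha L/8$ locations. Incumbents only improve, so a weak module stays weak. The rule maintains a candidate set $C$ and uses two procedures.

**Lemma S.2 (Committee).** *There is a sampling procedure of at most $2b+1$ generations after which, with probability $1-o(1)$, at most $|C|/\sqrt n+b$ members of $C$ are not weak.*

*Proof.* For $W\subseteq C$ and $k\in C\setminus W$, let $a(W,k)$ be the fraction of locations at which $k$ beats every member of $W$ and scores at least as high as the incumbent at the start of the procedure.

Choose a uniform subset $R\subseteq C$ of size $\min(n,|C|)$, and sample uniformly from $R$ for $b+1$ generations. List each nonempty $W\subseteq R$ with $|W|\le b$ as a fixed sequence of length $b$, allowing repeats. For $k\in R\setminus W$, count the locations that received this sequence followed by $k$, and now hold $k$. This count is $\mathrm{Bin}(a(W,k)L,\rho)$, where $\rho=|R|^{-(b+1)}\ge L^{-1/3}$.

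Dividing by $\rho L$ gives an unbiased estimate of $a(W,k)$ with variance at most $L^{-2/3}$. There are at most $n^{b+1}\le L^{1/3}$ pairs $(W,k)$. By Chebyshev's inequality, all estimates are within $\alpha/32$ with probability $1-o(1)$.

Choose the $W$ whose largest estimate is smallest. By the stable committee theorem, some $W$ has all true values below $\alpha/32$. So the chosen $W$ has $a(W,k)\le3\alpha/32$ for every $k\in R\setminus W$. Propose its members everywhere, one per generation. Afterwards, every member of $C$ is weak except possibly those in $W$ and those in

$$V(W)=\{k\in C\setminus W:\ a(W,k)>\alpha/8\}.$$

The set $V(W)$ is disjoint from $R$, so it is empty if $R=C$. Otherwise, fix any nonempty $W'\subseteq C$ with $|W'|\le b$ and $|V(W')|>|C|/\sqrt n$. Given $W'\subseteq R$, the rest of $R$ misses $V(W')$ with probability at most $e^{-(n-b)/\sqrt n}$. Also, $\sum_{W'}\Pr(W'\subseteq R)\le n^b$. So such a set is chosen, with all estimates accurate, with probability at most $n^be^{-(n-b)/\sqrt n}=o(1)$. ∎

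**Lemma S.3 (Screening).** *Suppose $C$ contains all optimal modules. Sample uniformly from $C$ for $j$ generations, and put $\mu=\alpha jL/|C|$. Keep the modules with at least $\mu/2$ successful proposals, where a proposal is successful if the location holds that module immediately afterwards. Except with probability $(G+1)e^{-\mu/16}$, all optimal modules are kept, and at most $|C|e^{-\mu/16}$ of the modules that were weak at the start are kept.*

*Proof.* The count of an optimal module dominates a binomial variable with mean at least $\mu$. It is therefore lost with probability at most $e^{-\mu/8}$. The count of a weak module is dominated by a binomial variable with mean at most $\mu/8$. It is therefore kept with probability at most $(e/4)^{\mu/2}\le e^{-\mu/8}$. Apply Markov's inequality to the number of weak modules kept. ∎

**First stage.** Start with $C=[L]$ and apply Lemma S.2. At most $\theta=2L/\sqrt n$ modules are then not weak. Let $\mu_0=\lceil c\ln(2G)\rceil$ for a large absolute constant $c$. Screen once with $j=2G\mu_0$, so that $\mu=\mu_0$. Then screen repeatedly with $j=1$ while $|C|>2\theta$.

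Suppose a successful screening with parameter $\mu\ge\mu_0$ leaves more than $2\theta$ candidates. At least half of them were weak, so at most $2Le^{-\mu/16}$ remain. The next parameter therefore satisfies

$$\mu'\ge\tfrac{\alpha}{2}e^{\mu/16}\ge e^{\mu/32}.$$

For large $c$, this implies $\mu'\ge2\mu$ and $\mu'/64\ge2^{\mu/64}$. Since $\mu'\le L$, there are at most $\log^*L+O(1)$ screenings. Their failure probabilities sum to at most $2(G+1)e^{-\mu_0/16}\le1/10$.

**Second stage.** Now $|C|\le4L/\sqrt n$, so a screening with $j=1$ has $\mu\ge\alpha\sqrt n/4$. This is a positive power of $L$, up to a constant factor. Such a screening therefore removes every weak module and keeps every optimal module with probability $1-o(1)$.

Apply Lemma S.2 followed by one such screening, and repeat this pair $6b+7$ times. Each repetition replaces $|C|$ by at most $|C|/\sqrt n+b$. For large $L$, $n^{(6b+7)/2}>L$, so at most $2b$ candidates remain. Propose each of them everywhere.

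Every generation draws its proposals independently from one distribution, so this is a sampling rule. It uses $\log^*L+O(G\log(2G))+O(b^2)=\log^*L+O(G^2)$ generations, and it succeeds with probability at least $9/10-o(1)$. ∎
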